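# One-versus-All in Almost Linear Time: A Tight Sparsity Threshold for Extreme Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extreme Classification calls for one classifier for each of $K$ classes, where $K$ can be as large as the number of samples $N$. Training the classifiers separately costs at least $NK$. We determine when sparsity removes this product, for the $\ell_1$-$\ell_2$ regularized hinge objective of PPDSparse on arbitrary data in the unit ball of any dimension. Let $L$ be the input size, $n_p=L^{o(1)}$ the number of positives per class, and $\lambda$ the $\ell_1$ weight, and put $B=\lceil 3n_p/\lambda\rceil$. We train every class to relative error $\epsilon$ in total time $L^{1+o(1)}$ whenever $B^2\log(2/\epsilon)=o(\log L)$. Under the Strong Exponential Time Hypothesis, time $L^{2-o(1)}$ is necessary when this quantity is $\omega(\log L)$ and $n_p,B\to\infty$. Two further algorithms complete the picture for fixed $\lambda>0$. At fixed accuracy, truly subquadratic training is possible for $n_p=O(\sqrt{\log L})$ and impossible for $n_p=\omega(\sqrt{\log L})$. For exact training the boundary is $n_p=O(1)$. Without the $\ell_1$ term, even a constant-factor approximation needs quadratic time once $n_p\to\infty$.

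## KEYWORDS

Extreme Classification, Sparse Optimization, Fine-Grained Complexity.

## 1 INTRODUCTION

In Extreme Classification the number of classes is comparable to the number of samples, and most classes have few positives. One-versus-all linear models are accurate in this setting [5], but each class must be compared with every sample. Even the fastest solvers for a single classifier [11, 13] take time at least linear in $N$, so running one per class is quadratic overall.

*Shortlists and Similarity Search.* Practical systems train each class on a shortlist of negatives taken from a tree or a nearest-neighbor index [12, 16]. They give no worst-case guarantee for the full objective. Guarantees can be obtained by placing provable inner product search inside a greedy solver [20]. For unit vectors and additive error $\gamma$, the batch search of [2] takes time $N^{2-\tilde\Omega(\gamma^{1/3})}$. A classifier can have norm of order $\sqrt{n_p}$, so one needs $\gamma\approx\epsilon/\sqrt{n_p}$. This bound is far from linear, and its saving in the exponent vanishes as $n_p$ grows.

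*Sparsity from Few Positives.* Building on PD-Sparse [22], Yen et al. [21] observed that a bias term makes the $\ell_1$ norms of the primal and dual solutions $O(n_p/\lambda)$ and $O(n_p)$. From this they derived a complexity sub-linear in $K$ for their method PPDSparse. Their target, however, is an additive error $\hat\epsilon N$ per class. The constant classifier has objective at most $3n_p$, so it already meets this target when $n_p\ll N$. Their search step also scans whole feature columns, which costs $\Theta(N)$ per class when a selected feature is common.

*Conditional Lower Bounds.* Quadratic hardness is known for high-accuracy kernel SVMs [6] and for similarity search [1, 9, 17, 18]. Closest in spirit to our result is the transition for attention at entries of size $\sqrt{\log n}$ [3], whose algorithm uses polynomial approximation in logarithmic dimension. Here the loss is non-smooth, the dimension is unrestricted, and each single problem is an easy linear SVM.

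We therefore ask: *how few positives must a class have for sparsity alone to make its training cost sub-linear, when every class must be solved to small relative error?* Our contributions are the following.

- We give a deterministic algorithm that, after reading the data, spends $(2/\epsilon)^{O(B^2)}\,\mathrm{poly}(n_p,\log L)$ time per sample and per class (Theorem 4.3). It assumes nothing about margins, dimension or distribution.
- We show that the exponent $B^2\log(2/\epsilon)$ gives the correct threshold, jointly in $B$ and $\epsilon$ (Theorem 5.1). For fixed $\lambda$ and $n_p=\omega(\sqrt{\log L})$, every constant-factor approximation needs quadratic time.
- For fixed $\epsilon$, we give a truly subquadratic algorithm throughout the critical range $B^2=O(\log L)$ (Theorem 4.4).
- For constant $B$, we compute all $K$ exact minimizers in truly subquadratic time (Theorem 4.5). By Theorem 5.1 this cannot be extended to $n_p,B\to\infty$.

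## 2 PROBLEM SETUP AND BACKGROUND

The samples $x_1,\dots,x_N\in\mathbb R^D$ satisfy $\|x_i\|_2\le1$ and form the rows of a sparsely stored matrix $X$. Each of the $K$ classes is given by a list of at most $n_p$ positives, where $1\le n_p\le N$. Let $L=N+K+nnz(X)$. We delete empty columns, so $D\le L$. All input numbers are rationals with $O(\log L)$ bits, and $\tilde O$ hides powers of $\log L$.

Fix a class, with labels $y_i\in\{-1,1\}$. For a classifier $(w,b)$ write $z_i=y_i(\langle w,x_i\rangle+b)$. For $S\subseteq[N]$ let

$$R(w,b)=\lambda\|w\|_1+\tfrac12\|w\|_2^2+\tfrac12b^2,\qquad F_S(w,b)=R(w,b)+\sum_{i\in S}(1-z_i)_+ .\tag{1}$$

The function $F=F_{[N]}$ is objective (9) of [21]. Each $F_S$ is 1-strongly convex, and its minimum $F_S^*$ is non-decreasing in $S$. An algorithm **$\epsilon$-trains** an instance if, for every class, it outputs $(w,b)$ with $F(w,b)\le(1+\epsilon)F^*$.

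### 2.1 Results Used

We use three published results.

**Quadratic programming [14].** A convex quadratic program with rational data can be solved exactly in polynomial time.

**Partition trees [15].** For fixed $r$, any $n$ points in $\mathbb R^r$ can be preprocessed in time $O(n\log n)$ so that the points in a query halfspace are reported in time $O(n^{1-1/r}\log^{O(1)}n+\text{output size})$.

**Set disjointness [17, Theorem 3.1].** For $2\le T\le d$ there is a polynomial-time protocol for Alice and Bob holding subsets of $[d]$. Merlin sends Alice $O(d\log T/T)$ bits, $O(\log d)$ public coins are tossed, Bob sends Alice $O(T\log T)$ bits, and Alice accepts or rejects. If the sets are disjoint, some message of Merlin makes her always accept. Otherwise every message makes her accept with probability at most $1/2$.

Our lower bound assumes the *Orthogonal Vectors Conjecture* (OVC). It states that for every $\delta>0$ there is a $c$ such that no randomized $O(n^{2-\delta})$-time algorithm decides whether two lists of $n$ subsets of $[c\log n]$ contain a disjoint pair, one from each list. It follows from the randomized Strong Exponential Time Hypothesis [19].

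## 3 FORMULATION: SPARSITY WITHOUT DIMENSION

For $\lambda>0$ put

$$B=\lceil 3n_p/\lambda\rceil,\qquad r=4B^2 .$$

The results of this section remain true for any larger integer $B$. We first turn the norm bounds of [21, Theorems 3.2 and 3.3] into bounds on the number of non-zeros, using counting arguments familiar from the Lasso.

**Theorem 3.1 (primal sparsity).** *Let $(w,b)$ minimize $F_S$. Then $F_S^*\le3n_p$, $\|w\|_1\le B$ and $nnz(w)\le r$. If $w_j\ne0$, then $|x_{ij}|>1/(2B)$ for some $i\in S$.*

*Proof.* The classifier $(0,-1)$ has objective at most $2n_p+\frac12\le 3n_p$. This gives the first two claims.

A pair $(w,b)$ is optimal if and only if some $\alpha\in[0,1]^S$, with $\mu=\sum_i\alpha_iy_ix_i$, satisfies

$$\begin{gathered}\alpha_i=1\ \text{ if }z_i<1,\qquad \alpha_i=0\ \text{ if }z_i>1,\qquad \textstyle\sum_i\alpha_iy_i=b,\\ \mu_j=w_j+\lambda\,\mathrm{sign}(w_j)\ \text{ if }w_j\neq0,\qquad |\mu_j|\le\lambda\ \text{ if }w_j=0 .\end{gathered}\tag{2}$$

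Any such $\alpha$ has

$$\|\alpha\|_1=\sum_i\alpha_i(1-z_i)+\sum_i\alpha_iz_i=\sum_i(1-z_i)_++\lambda\|w\|_1+\|w\|_2^2+b^2\le 2F_S^*\le 6n_p .\tag{3}$$

Hence $\|\mu\|_2\le6n_p\le2\lambda B$, and at most $r$ coordinates have $|\mu_j|\ge\lambda$. If $w_j\ne0$, then $\lambda<|\mu_j|\le2\lambda B\max_{i\in S}|x_{ij}|$. □

A row has at most $r$ entries larger than $1/(2B)$ in magnitude, and we list these once. Minimizing $F_S$ then involves at most $r|S|$ features and takes time $\mathrm{poly}(|S|,B,\log L)$, however dense the rows are.

**Theorem 3.2 (dual sparsity).** *Every $S$ has a subset $S^*$ of size at most $6n_p+r+1$ such that all $F_{S'}$ with $S^*\subseteq S'\subseteq S$ have the same minimizer. Every sample of $S$ with positive loss at this minimizer lies in $S^*$.*

*Proof.* Let $\alpha$ be a vertex of the polytope defined by (2), and let $S^*$ be its support. Then $\alpha$ certifies optimality for each such $S'$, and samples with positive loss have $\alpha_i=1$. By (3), at most $6n_p$ entries equal 1.

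Suppose more than $r+1$ entries lie in $(0,1)$. Then some non-zero perturbation of them preserves $\sum_i\alpha_iy_i$ and every $\mu_j$ with $|\mu_j|\ge\lambda$. Small multiples of this perturbation, of either sign, preserve (2). This is impossible at a vertex. □

Small violations can be removed by rescaling.

**Lemma 3.3.** *If $0\le\theta<1$ and $z_i\ge1-\theta$ for all $i\notin S$, then $F\big((w,b)/(1-\theta)\big)\le(1-\theta)^{-2}F_S(w,b)$.*

*Proof.* The loss of sample $i$ becomes $(1-\theta-z_i)_+/(1-\theta)$, which is zero for $i\notin S$. The regularizer grows by a factor of at most $(1-\theta)^{-2}$. □

## 4 ALGORITHM

Throughout this section $\lambda>0$ and $\epsilon\in(0,1]$. Write $\xi_i=1+b+\langle w,x_i\rangle$, so that a negative sample has loss $(\xi_i)_+$.

### 4.1 An Active-Set Method with Approximate Search

The outer loop is an active-set method like that of [21]. The new part is the implementation of Step 2.

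> **Algorithm 1** Active-set training of one class
>
> 0. Set $\theta=1/\lceil4/\epsilon\rceil$ and let $S$ be the set of positives.
> 1. Compute the minimizer $(w,b)$ of $F_S$.
> 2. Find $i\notin S$ with $\xi_i>\theta/4$, or certify that $\xi_i\le\theta$ for all $i\notin S$.
> 3. If $i$ was found, add it to $S$ and go to Step 1. Otherwise output $(w,b)/(1-\theta)$.

**Theorem 4.1.** *Algorithm 1 adds at most $192n_p/\theta^2$ samples, and its output has objective at most $(1+\epsilon)F^*$.*

*Proof.* Moving $(w,b)$ a distance $\Delta$ changes $\xi_i$ by at most $\sqrt2\Delta$. By strong convexity, adding $i$ raises $F_S^*$ by at least

$$\min_{\Delta\ge0}\ \tfrac12\Delta^2+(\theta/4-\sqrt2\Delta)_+=\theta^2/64 .$$

Since $0\le F_S^*\le3n_p$, the first claim follows. The second follows from Lemma 3.3, $F_S^*\le F^*$ and $(1-\epsilon/4)^{-2}\le1+\epsilon$. □

### 4.2 Search by Pattern Table

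Let $q=8B/\theta$ and $s=q^2$. Let $\hat x_i\in\mathbb Z^D$ be $qx_i$ with each entry rounded toward zero. This is a quantized form of the entry thresholding used heuristically in [21, Section 5.3]. For $\|w\|_1\le B$,

$$|\langle w,x_i\rangle-\langle w,\hat x_i\rangle/q|\le\theta/8,\qquad nnz(\hat x_i)\le\|\hat x_i\|_1\le\|\hat x_i\|_2^2\le s .\tag{4}$$

On the support of $w$, the rounded samples therefore take few distinct values. The difficulty is that there are about $D^r$ possible supports, so we cannot group the samples for each support in advance. We use inclusion–exclusion over stored subsets, as in algorithms for counting disjoint sets [7].

Let $u|_J$ denote $u$ with its coordinates outside $J$ set to zero. Call $p$ a *pattern* of $u$, written $p\preceq u$, if $p=u|_J$ for some $J$.

**Lemma 4.2.** *Let $u_1,\dots,u_n$, with $n\le L$, be integer vectors that each have at most $M$ patterns with at most $h$ non-zeros. After preprocessing in time $n\cdot\mathrm{poly}(M,h,\log L)$, the following queries can be answered.*

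*A query gives a set $J$ and a family $\mathcal P$ of at most $M$ vectors, each supported in $J$ with at most $h$ non-zeros, that contains every pattern of every $u_i|_J$. For $p\in\mathcal P$ and $t\ge1$, the first $t$ members of the cell $\{i:u_i|_J=p\}$ are listed in time $t\cdot\mathrm{poly}(M,h,\log L)$.*

*Proof.* Build a balanced binary tree of intervals on $[n]$. For each interval $I$, store in a dictionary the non-zero counts $c_I(p)=|\{i\in I:p\preceq u_i\}|$ with $nnz(p)\le h$. Then

$$|\{i\in I:u_i|_J=p\}|=\sum_{p'\in\mathcal P,\ p\preceq p'}(-1)^{nnz(p')-nnz(p)}\,c_I(p').$$

Indeed, index $i$ contributes nothing unless $p\preceq u_i$. In that case it contributes the sum of $(-1)^{|Z|}$ over all $Z\subseteq\mathrm{supp}(u_i|_J)\setminus\mathrm{supp}(p)$. This sum is 1 if $u_i|_J=p$ and 0 otherwise.

To list the cell, traverse the tree from left to right, entering only intervals with a non-zero count. □

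We will use the bound

$$M(s,h):=\big(2e(1+s/h)\big)^h\ \ge\ 2^h\binom{s+h}{h}.$$

It bounds the number of subsets of size at most $h$ of an $s$-element set. It also bounds the number of integer vectors on $h$ given coordinates with $\ell_1$ norm at most $s$.

**Theorem 4.3.** *Every instance can be $\epsilon$-trained deterministically in time*

$$\tilde O(nnz(X))+(N+K)\,(2/\epsilon)^{O(B^2)}\,\mathrm{poly}(n_p,\log L).$$

*This is $L^{1+o(1)}$ if $n_p=L^{o(1)}$ and $B^2\log(2/\epsilon)=o(\log L)$.*

*Proof.* Apply Lemma 4.2 once, for all classes, to $\hat x_1,\dots,\hat x_N$ with $h=r$ and $M=M(s,r)$. Since $s/r=16/\theta^2$, we have $M=(2/\epsilon)^{O(B^2)}$.

In Step 2, let $J=\mathrm{supp}(w)$, which has size at most $r$ by Theorem 3.1. Let $\mathcal P$ consist of the integer vectors on $J$ with $\ell_1$ norm at most $s$. Flag each $p\in\mathcal P$ with $1+b+\langle w,p\rangle/q>5\theta/8$. By (4), every member of a flagged cell has $\xi_i>\theta/4$, and every sample with $\xi_i>\theta$ lies in a flagged cell.

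List up to $|S|+1$ members of each flagged cell. If one lies outside $S$, return it. Otherwise all flagged cells are contained in $S$, which gives the certificate. Theorem 4.1 and the cost of Step 1 yield the total. □

The exponent comes from the exact sparsity $r$, which does not depend on $\epsilon$. Sparsifying $w$ from its $\ell_1$ norm alone would give the exponent $B^2/\epsilon^2$, which does not match the lower bound.

### 4.3 Search at the Threshold

When $B^2=c\log L$ with $c$ large, the table is too big. We then use the random sparsification of [21, Algorithm 3] with a sample too small to be accurate for all negatives at once. It serves as a filter that discards all but a polynomially small fraction of the harmless ones.

**Theorem 4.4.** *For all constants $\epsilon\in(0,1]$ and $c>0$ there is $\delta>0$ such that instances with $B^2\le c\ln L$ can be $\epsilon$-trained with probability $1-O(1/L)$ in expected time $L^{2-\delta}\,\mathrm{poly}(n_p)$.*

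*Proof.* Take $L$ large and increase $B$ so that $c\ln L\le B^2\le2c\ln L$. For a constant $\gamma\in(0,1)$ put

$$\kappa=\gamma^3\theta^4/8192,\qquad h=\lfloor3\gamma B^2\rfloor,\qquad m=\lceil9s/\kappa\rceil,\qquad M=M(m,h).$$

Then $\ln M=O\big(\gamma\log(2/(\gamma\theta))\big)B^2$. Fix $\gamma$ so small that $M\le L^{1/4}$ and $\kappa c\le1/4$.

*The filter.* Write $w=w'+w''$, where $w'$ keeps the coordinates of magnitude above $1/(\gamma B)$. There are at most $\gamma B^2$ of them. Draw $t=\lceil\gamma B^2\rceil$ independent coordinates $j$ with probabilities $|w''_j|/\|w''\|_1$. Let $\tilde w$ be the average of the resulting vectors $\|w''\|_1\mathrm{sign}(w''_j)e_j$, with $\tilde w=0$ if $w''=0$.

Let $\phi$ set to zero all entries of magnitude above $a=8/(\gamma\theta B)$. Estimate $\xi_i$ by

$$\tilde\xi_i=1+b+\langle w',\hat x_i/q\rangle+\langle\tilde w,\phi(\hat x_i/q)\rangle .$$

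There are three sources of error.

1. Rounding contributes at most $\theta/8$, by (4).
2. The entries removed by $\phi$ have $\ell_1$ norm at most $1/a$. They contribute at most $\|w''\|_\infty/a\le\theta/8$.
3. The last term averages $t$ independent variables with mean $\langle w'',\phi(\hat x_i/q)\rangle$ and magnitude at most $Ba$. By Hoeffding's inequality, it deviates by more than $\theta/8$ with probability at most $2\exp\big(-t\theta^2/(128B^2a^2)\big)\le2e^{-\kappa B^2}$.

Flag $i$ if $\tilde\xi_i>5\theta/8$. A sample with $\xi_i>\theta$ is missed with probability at most $2e^{-\kappa B^2}$. A sample with $\xi_i\le\theta/4$ is flagged with at most the same probability. The flag depends only on $\hat x_i|_J$, where $J=\mathrm{supp}(w')\cup\mathrm{supp}(\tilde w)$ has size at most $h$. The flagged samples thus form a union of at most $M$ cells.

*The index.* Lemma 4.2 spends too much time per listed sample here, so we use hashing in the style of color-coding [4]. Take a random map $\pi:[D]\to[m]$. For each $Z\subseteq[m]$ with $|Z|\le h$, file sample $i$ under the key $(Z,\hat x_i|_{\pi^{-1}(Z)})$.

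For $p$ supported in $J$, the list with key $(\pi(J),p)$ is contained in the cell of $p$. It contains a given member $i$ of that cell if no feature in $\mathrm{supp}(\hat x_i)\setminus J$ is mapped into $\pi(J)$. This has probability at least

$$(1-h/m)^s\ge4^{-hs/m}\ge e^{-\kappa B^2/2}.$$

Use $\nu=\lceil e^{\kappa B^2/2}(h+2)\ln(2L)\rceil=\tilde O(L^{1/4})$ independent maps. There are at most $(2L)^{h+1}$ pairs $(i,J)$. So with probability at least $1-1/L$, for every $J$, every cell is the union of its $\nu$ lists. Preprocessing takes time $\tilde O(LM\nu)=\tilde O(L^{3/2})$.

*The search.* Scan the lists of the flagged cells and compute each $\xi_i$ exactly. Stop at the first $i\notin S$ with $\xi_i>\theta/4$. A sample occurs at most once per map, so the expected number of steps is

$$O\big(\nu(M+|S|+Ne^{-\kappa B^2})\big)=\tilde O\big(n_pL^{1-\kappa c/2}\big).$$

Repeat with fresh draws $\lceil3\log_2L\rceil$ times before issuing a certificate. Given a correct index, a certificate is then wrong with probability at most $L^{-3}$. There are $O(Kn_p)=O(L^2)$ searches, so any $\delta<\kappa c/2$ works. □

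### 4.4 Exact Training

Exact training does not allow rounding. We instead combine Theorem 3.2 with Clarkson's sampling method [10], applied recursively as in Chan's algorithm for linear programming queries [8].

**Theorem 4.5.** *If $B$ is bounded by a constant, the exact minimizers of all classes can be computed, with probability $1-O(1/L)$, in time $L^{2-1/(r+1)}\,\mathrm{poly}(n_p,\log L)$.*

*Proof.* For $nnz(w)\le r$, let $V(w,b)=\{i\in[N]:\xi_i>0\}$.

*Reporting.* Fix $Q\subseteq[N]$ and let $H=L^{1/(r+1)}$. Call a feature heavy if its column has more than $L/H$ non-zeros, and light otherwise. There are at most $H$ heavy features. For each set of at most $r$ of them, build a partition tree on the projections of the samples in $Q$. This takes time $\tilde O(H^rL)=\tilde O(L^2/H)$.

To report $V(w,b)\cap Q$, test the at most $rL/H$ samples in the light columns of $\mathrm{supp}(w)$ directly. The score of every other sample depends only on the heavy part of $w$, so one partition tree query finds the rest. The cost is $\tilde O(L/H+|V\cap Q|)$ operations.

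*Recursion.* Let $g$ be a constant, fixed below. Put $Q_g=[N]$, and obtain $Q_{l-1}$ from $Q_l$ by keeping each sample with probability $L^{-1/g}$. Build the reporting structure for each $Q_l$.

For a set $E$ containing the positives, $\mathrm{Solve}(l,E)$ returns the minimizer of $F_{Q_l\cup E}$. For $l=0$ it solves the quadratic program. For $l>0$ it repeats these steps:

1. Compute $(w,b)=\mathrm{Solve}(l-1,E)$.
2. If $V(w,b)\cap Q_l\subseteq Q_{l-1}\cup E$, return $(w,b)$. Otherwise add $V(w,b)\cap Q_l$ to its local copy of $E$.

The returned point is correct, because all omitted samples have zero loss.

To bound the repetitions, apply Theorem 3.2 to $S=Q_l\cup E$, which the loop does not change. Let $S'=Q_{l-1}\cup E$. Suppose no member of $S^*\setminus S'$ has positive loss. Then $(w,b)$ minimizes $F_{S'\cup S^*}$, and hence $F_S$. All samples of $S$ with positive loss then lie in $S^*$, hence in $S'$, and the loop stops. So each repetition but the last adds a new member of $S^*$, and a class makes at most $(g+1)(6n_p+r+2)^g$ calls.

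*Sizes.* Halfspaces in $\mathbb R^r$ have VC dimension $r+1$, so there are at most $(2L)^{2r+1}$ distinct sets $V(w,b)$. By Chernoff and union bounds, with probability $1-O(1/L)$ we have $|Q_0|=O(\log L)$, and for every such $V$ and every $l\ge1$,

$$|V\cap Q_{l-1}|\le7n_p\quad\Longrightarrow\quad|V\cap Q_l|=O\big((n_p+\log L)L^{1/g}\big).$$

The premise holds in every call. There are at most $n_p$ positives, and by (2) and (3) at most $6n_p$ members of $Q_{l-1}$ have positive loss.

Each quadratic program therefore has $L^{1/g}\,\mathrm{poly}(n_p,\log L)$ samples. For a large enough absolute constant $g$, it is solved in time $L^{1/2}\,\mathrm{poly}(n_p,\log L)$. By Theorem 3.2 its solution has $\mathrm{poly}(n_p,\log L)$ bits. Each class thus costs $(L/H)\,\mathrm{poly}(n_p,\log L)$. □

## 5 HARDNESS ABOVE THE THRESHOLD

Hardness of similarity search does not transfer directly, for three reasons. An SVM depends on all negatives jointly, and may evade a close negative by using negative weights. The positives of one class are negatives of all the others. Finally, the reduction cannot afford to evaluate the loss of the classifiers it receives. Our construction handles all three, and reads the answer from the regularizer alone.

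**Theorem 5.1.** *Assume OVC. For every $\delta>0$ and integer $A\ge1$ there is $C$ with the following property. Let $n_p=L^{o(1)}$, $\lambda\ge0$ and $\epsilon\in(0,A]$ be functions of $L$, computable in time $\mathrm{poly}(\log L)$, such that for all large $L$,*

$$n_p\ge C(1+\lambda)\qquad\text{and}\qquad n_p^2\log(2A/\epsilon)\ge C\lambda^2\log L .\tag{5}$$

*Then no $O(L^{2-\delta})$-time algorithm $\epsilon$-trains every instance having these parameters with probability at least $2/3$.*

*Proof.* We may assume $\delta\le1/2$. Put $\delta'=\delta/16$, and let $c$ be the constant of OVC for $\delta/2$. Take two lists of $n_0$ subsets of $[c\log n_0]$, with $n_0$ large. Set $n=\lceil n_0^{1+\delta'}\rceil$ and $L=\lceil n^{1+2\delta'}\rceil$, and evaluate $n_p,\lambda,\epsilon$ at $L$. Hidden constants depend only on $\delta$ and $A$.

*Step 1: words and boxes.* This step follows [1, 17]. Choose a constant $T$ so that Merlin has at most $n_0^{\delta'}$ possible messages. Bob's messages then come from an alphabet of constant size $\sigma_0\ge2$.

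Each set of Bob gives a *word*, which lists his message for each coin outcome. Each set of Alice, together with a message of Merlin, gives a *box*, which lists for each coin outcome the set of Bob's messages that she accepts. Add duplicates to obtain $n$ words and $n$ boxes.

A word *agrees* with a box at a position if its symbol lies in the box's set there. In a yes-instance, some word agrees with some box everywhere. In a no-instance, every pair agrees on at most half of the positions.

*Step 2: trading length for accuracy.* Put $\beta=1/(4(1+A)^2)$ and $g_0=60/\beta$. Let $g$ be the largest integer with

$$\sigma_0^{\,g-g_0}\le\min\{A/\epsilon,\ n^{\delta'}\}.$$

Let $\sigma=\sigma_0^g$, and let $m$ be the least perfect square that is at least $6\log_2n/(\beta g)$. Then

$$m\le\tfrac12\log_2n,\qquad m=O\Big(1+\frac{\log L}{\log(2A/\epsilon)}\Big),\qquad\sigma=O(n^{\delta'}).\tag{6}$$

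Draw $m$ tuples, each consisting of $g$ independent uniform positions, and treat each tuple as one position. Words become elements of $[\sigma]^m$. Boxes become subsets $\Gamma\subseteq[m]\times[\sigma]$, where agreement on a tuple means agreement on all its entries.

Full agreement is preserved. In a no-instance, a given pair agrees on at least $\beta m$ tuples with probability at most

$$2^m2^{-g\beta m}\le2^{-g\beta m/2}\le n^{-3}.$$

So with probability at least $1-1/n$, no pair does. We assume this from now on.

*Step 3: the data set.* Put

$$\tau=17(A+2)\epsilon,\qquad\rho=\frac1{17A(A+2)\sigma_0^{g_0}},\qquad\zeta=\frac{\rho\tau}2 .$$

The choice of $g$ gives $\zeta\sigma\le1$. The features are the pairs in $[m]\times[\sigma]$, together with $m$ private features for each of the $n$ words. For a word $a$, let $u_a$ have entries $1/\sqrt m$ on the pairs $(j,a_j)$. Let $v_a$ have entries $1/\sqrt m$ on the private features of $a$.

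There is one class per word. Include $n_p$ copies of each of the following samples.

| Sample | One for each | Positive for |
|---|---|---|
| $\rho v_a$ | word $a$ | class $a$ |
| $\rho(v_a-u_a)$ | word $a$ | no class |
| $\zeta\,\mathbf 1_\Gamma/\sqrt m$ | box $\Gamma$ | no class |
| *guard* $-\mathbf 1_{Z\times\{k\}}/\sqrt m$ | $Z\subseteq[m]$ and $k\in[\sigma]$ | no class |

All norms are at most 1, and the zero vector is a guard. By (6) there are at most $\sigma\sqrt n\le n$ guards. The instance has size $O(n\,n_p\,m\sigma)$, which is less than $L$. Pad it to size $L$ with zero samples.

*Step 4: the cost of separating a class.* Let $\Psi_a$ be the minimum of $R$ over classifiers with zero loss for class $a$. For $t\ge0$ define the increasing function

$$\Phi(t)=\frac{\lambda\sqrt m\,(4+t)}\rho+\frac{4+(2+t)^2}{2\rho^2}+\frac{(1+t)^2}2 .$$

Suppose $a$ agrees with each box on at most a fraction $f$ of the positions. Take $t=f\tau$ and

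$$w=\frac2\rho\,u_a+\frac{2+t}\rho\,v_a,\qquad b=-1-t .$$

The sample $\rho v_a$ has score $1$, and $\rho(v_a-u_a)$ has score $-1$. Each box has score at most $b+f\tau=-1$. Every other sample has score at most $b$. The loss is therefore zero, and

$$\Psi_a\le R(w,b)=\Phi(f\tau).\tag{7}$$

Now suppose $a$ agrees with a box $\Gamma$ everywhere. Let $(w,b)$ be any classifier with zero loss, and put $t=-1-b$. The zero guard gives $t\ge0$. The two samples of $a$ give

$$\rho\langle w,v_a\rangle\ge2+t,\qquad\rho\langle w,u_a\rangle\ge2 .$$

The vector $\mathbf 1_\Gamma/\sqrt m$ equals $u_a$ minus a sum of $\sigma$ guards. Every negative sample has inner product at most $t$ with $w$. Applying this to the box and to those guards gives

$$t\ \ge\ \zeta\big(\langle w,u_a\rangle-\sigma t\big)\ \ge\ \tau-t .$$

The unit vectors $u_a$ and $v_a$ have disjoint supports and entries $1/\sqrt m$. Hence $\|w\|_1\ge\sqrt m\,\langle w,u_a+v_a\rangle$ and $\|w\|_2^2\ge\langle w,u_a\rangle^2+\langle w,v_a\rangle^2$. It follows that $R(w,b)\ge\Phi(t)$, and so

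$$\Psi_a\ge\Phi(\tau/2).\tag{8}$$

*Step 5: the output reveals $\Psi_a$.* By (7) with $f=1$, we always have $\Psi_a\le\Phi(\tau)=O(1+\lambda\sqrt m)$. If $C$ is large, (5) and (6) give $n_p\ge(4+2A)\Psi_a$.

Let $(w,b)$ be the output for class $a$, and let $\xi$ be its largest hinge loss. If $\xi<1$, then $(w,b)/(1-\xi)$ has zero loss, so $R(w,b)\ge(1-\xi)^2\Psi_a$. Thus $R(w,b)\ge(1-2\xi)\Psi_a$ in all cases. Every sample has at least $n_p$ copies and $F^*\le\Psi_a$, so

$$(1-2\xi)\Psi_a+n_p\xi\le F(w,b)\le(1+\epsilon)\Psi_a .$$

Since $n_p-2\Psi_a\ge2(1+\epsilon)\Psi_a$, this gives $2\xi\le\epsilon/(1+\epsilon)$. Hence

$$\Psi_a/(1+\epsilon)\le R(w,b)\le(1+\epsilon)\Psi_a .\tag{9}$$

*Step 6: the decision.* Each of the three terms of $\Phi(t)/(4+t)$ is non-decreasing in $t$. Also,

$$(1+\epsilon)^2(4+\beta\tau)\le4+\frac{4\tau}{17}+\frac\tau4<4+\frac\tau2 .$$

Therefore $\Phi(\tau/2)>(1+\epsilon)^2\Phi(\beta\tau)$. By (7)–(9), the instance is a yes-instance exactly when some output has $R(w,b)>(1+\epsilon)\Phi(\beta\tau)$.

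This test takes time nearly linear in the length of the output. The whole reduction has bounded error and takes time $\tilde O(L^{2-\delta})=O(n_0^{2-\delta/2})$, contradicting OVC. □

Three special cases give the lower bounds stated in the introduction. In each, assume $n_p\to\infty$.

- With $A=1$, time $L^{2-o(1)}$ is necessary when $B\to\infty$ and $B^2\log(2/\epsilon)=\omega(\log L)$. This matches Theorem 4.3.
- With $\epsilon=A$, every constant-factor approximation needs time $L^{2-o(1)}$ when $B=\omega(\sqrt{\log L})$ or $\lambda=0$. This matches Theorem 4.4. The rows of these instances have only $O(\log L)$ non-zeros.
- With $\epsilon=1/L$, exact training needs time $L^{2-o(1)}$ whenever $B\to\infty$. This matches Theorem 4.5.

One window remains open. We do not know whether truly subquadratic time is always possible when $B\to\infty$, $\epsilon\to0$ and $B^2\log(2/\epsilon)=\Theta(\log L)$.

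## 6 PRACTICAL ISSUES

### 6.1 Prediction

The experiments of [21] found sparse linear models slower than trees at prediction time on the largest label sets. Below the threshold, the pattern table also removes the linear dependence on $K$ from prediction.

**Theorem 6.1.** *Let $W=(2/\epsilon)^{O(B^2)}\,\mathrm{poly}(n_p,\log L)$. The $K$ outputs of Algorithm 1 can be preprocessed in time $KW$ so that, given any $x$ with $\|x\|_2\le1$, a class whose score is within $\epsilon$ of the highest is found in time $\tilde O(nnz(x))+W$.*

*Proof.* Each output has $nnz(w_k)\le r$ and $\|w_k\|_1\le2B$. Put $\eta=\epsilon/(8B)$, and let $u_k$ be $w_k/\eta$ rounded toward zero. Number the classes by decreasing bias, and apply Lemma 4.2 with $h=r$.

Given $x$, let $J=\{j:|x_j|>\eta\}$. The estimate $b_k+\eta\langle u_k|_J,x\rangle$ is within $2B\eta+\eta\sqrt r=\epsilon/2$ of the score. We have $|J|\le64B^2/\epsilon^2$ and $\|u_k\|_1\le16B^2/\epsilon$. So $\mathcal P$ can be taken to be the integer vectors on $J$ with at most $r$ non-zeros and at most this norm, of which there are $(2/\epsilon)^{O(B^2)}$.

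The first member of each cell has the highest estimate in that cell. Return the best of these. □

### 6.2 Variants

*Parallelism and unequal classes.* The training indexes do not depend on the labels and are read-only. Classes can therefore be trained without communication, as in [21]. The bounds apply to the rare classes of a data set however large its other classes are.

*Short rows.* Suppose each row has at most $\bar d$ non-zeros. In Theorem 4.3 we may take $h=\bar d$ and keep in $\mathcal P$ only vectors with at most $\bar d$ non-zeros, each of magnitude at most $q$. Then $M=(2qr+1)^{\bar d}$ suffices. The exponential factor becomes $(2B/\epsilon)^{O(\bar d)}$, which is polynomial in $n_p/\lambda$ for constant $\bar d$.

*Squared hinge loss.* Theorems 4.3 and 4.4 also hold for the loss $\frac12(1-z)_+^2$. The multipliers $\alpha_i=(1-z_i)_+$ still satisfy $\|\alpha\|_1\le2F_S^*\le6n_p$, and Lemma 3.3 still holds. The progress in Theorem 4.1 becomes $\theta^2/96$.

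### 6.3 Scope

These results are asymptotic, and we report no experiments. At the value $\lambda=0.01$ favored in [21], the worst-case table size is far too large for practical use. Theorem 5.1 does not contradict the speedups observed there. It shows that, above the threshold, a truly subquadratic guarantee must use some property of the data beyond bounded norms, sparse rows and rare positives.

## REFERENCES

[1] A. Abboud, A. Rubinstein, and R. Williams. 2017. Distributed PCP theorems for hardness of approximation in P. In *FOCS*.

[2] J. Alman, T. M. Chan, and R. Williams. 2016. Polynomial representations of threshold functions and algorithmic applications. In *FOCS*.

[3] J. Alman and Z. Song. 2023. Fast attention requires bounded entries. In *NeurIPS*.

[4] N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. *Journal of the ACM* 42.

[5] R. Babbar and B. Schölkopf. 2017. DiSMEC: Distributed sparse machines for extreme multi-label classification. In *WSDM*.

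[6] A. Backurs, P. Indyk, and L. Schmidt. 2017. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NIPS*.

[7] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. 2009. Counting paths and packings in halves. In *ESA*.

[8] T. M. Chan. 1996. Fixed-dimensional linear programming queries made easy. In *SoCG*.

[9] L. Chen. 2018. On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*.

[10] K. L. Clarkson. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

[11] K. L. Clarkson, E. Hazan, and D. P. Woodruff. 2012. Sublinear optimization for machine learning. *Journal of the ACM* 59.

[12] H. Jain, V. Balasubramanian, B. Chunduri, and M. Varma. 2019. Slice: Scalable linear extreme classifiers trained on 100 million labels for related searches. In *WSDM*.

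[13] I. Karmarkar, L. O'Carroll, and A. Sidford. 2026. Fast, parallel, query-efficient binary classification. *arXiv:2607.04062*.

[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20.

[15] J. Matoušek. 1992. Efficient partition trees. *Discrete & Computational Geometry* 8.

[16] Y. Prabhu, A. Kag, S. Harsola, R. Agrawal, and M. Varma. 2018. Parabel: Partitioned label trees for extreme classification with application to dynamic search advertising. In *WWW*.

[17] A. Rubinstein. 2018. Hardness of approximate nearest neighbor search. In *STOC*. arXiv:1803.00904.

[18] B. Saha, Y. Xu, and C. Ye. 2026. Furthest pair requires quadratic time in superconstant dimension under SETH. *arXiv:2606.25887*.

[19] R. Williams. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.

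[20] Z. Xu, Z. Song, and A. Shrivastava. 2021. Breaking the linear iteration cost barrier for some well-known conditional gradient methods using MaxIP data-structures. In *NeurIPS*.

[21] I. E. H. Yen, X. Huang, W. Dai, P. Ravikumar, I. Dhillon, and E. Xing. 2017. PPDSparse: A parallel primal-dual sparse method for extreme classification. In *KDD*.

[22] I. E. H. Yen, X. Huang, K. Zhong, P. Ravikumar, and I. S. Dhillon. 2016. PD-Sparse: A primal and dual sparse approach to extreme multiclass and multilabel classification. In *ICML*.
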